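# GORDON'S BOUND FOR THE BERNOULLI ENSEMBLE: SHARP RESTRICTED SINGULAR VALUES ON CONVEX CONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The stability of convex signal recovery is governed by the minimum singular value of the sensing matrix restricted to a convex cone. For a Gaussian matrix with $m$ rows and a cone of Gaussian width $\omega$, Gordon's inequality bounds this quantity below by roughly $\sqrt m-\omega$. Oymak and Hassibi obtained $\sqrt m-2.6\,\omega-O(1)$ for matrices of random signs. We prove the bound $\sqrt m-(1+\eta)\omega-O_\eta(1)$, with a subgaussian tail, for every $\eta>0$, every closed convex cone, every $m$ and every ambient dimension. The leading constant is optimal. The statement fails for nonconvex cones, and it fails for some other discrete ensembles.

***Index Terms***— restricted singular value, Gordon's inequality, Bernoulli matrices, robust recovery, entropy

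## 1. INTRODUCTION

Consider a structured signal $x_0\in\mathbb R^n$ observed through $y=Mx_0+z\in\mathbb R^m$, where $\|z\|\le\tau$. Given a convex function $f$ that promotes the structure, a standard estimate is

$$\hat x\in\arg\min_x f(x)\quad\text{subject to}\quad\|Mx-y\|\le\tau. \tag{1.1}$$

Its error is controlled by the following quantity, evaluated at the tangent cone of $f$ at $x_0$ [1]. That cone is always convex.

**Definition 1.1** (Restricted singular value). *For a nonzero closed cone $\mathcal C\subset\mathbb R^n$, let $\sigma_{\mathcal C}(M)=\min\{\|Mx\|:x\in\mathcal C,\ \|x\|=1\}$.*

Write $\omega$ for the Gaussian width of the intersection of $\mathcal C$ with the unit ball. For a Gaussian matrix $G$, Gordon [2] proved $\mathbb E\,\sigma_{\mathcal C}(G)\ge\sqrt{m-1}-\omega$, and $\omega^2$ locates the phase transition for noiseless recovery [3].

For a matrix $B$ of independent signs, Oymak and Hassibi [4, Theorem 3.1] used their proportional mean decomposition to show that $\mathbb E\,\sigma^2_{\mathcal C}(B)\ge\varepsilon m$ once $\sqrt m\ge 2.6(\omega+1)/(1-\sqrt\varepsilon)$. The subgaussian estimates of [5–8] are also free of $n$, but have unspecified constants. The universality laws of Oymak and Tropp [9] give the Gaussian constant, provided that $m$ is not too small compared with $n$. Candès and Recht [10] obtained Gaussian-type constants for exact $\ell_1$ recovery from sign measurements.

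We obtain the Gaussian constant at every level $\varepsilon$, for all convex cones and with no condition on $n$.

**Proposition 1.1.** *For every $\eta>0$ there is $C_\eta$ such that, for all $m,n$ and all nonzero closed convex cones $\mathcal C\subset\mathbb R^n$,*

$$\mathbb E\,\sigma_{\mathcal C}(B)\ge\sqrt m-(1+\eta)\omega-C_\eta .$$

*In particular, for $0\le\varepsilon<1$, we have $\mathbb E\,\sigma_{\mathcal C}^2(B)\ge\varepsilon m$ whenever $\sqrt m\ge\dfrac{(1+\eta)\omega+C_\eta}{1-\sqrt\varepsilon}$.*

This follows by integrating the tail bound in Theorem 3.1.

There are two difficulties. First, deciding whether $\sigma_{\mathcal C}(B)>0$ is a convex feasibility question, but the value of $\sigma_{\mathcal C}(B)$ is a nonconvex minimum over the sphere. Second, when $n$ is exponential in $m$, the two ensembles really do behave differently (Section 4.2), because a minimizer can select a few very atypical columns. We measure the entropy spent on this selection. By convexity, the many available selections can be averaged into a shorter vector of the cone, and this forces the width to be large. A scalar inequality shows that the gain in width always pays for the atypical columns.

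**Notation:** $B\in\{\pm1\}^{m\times n}$ has independent uniform entries and columns $b_j$. The arrays $G\in\mathbb R^{m\times n}$, $g\in\mathbb R^n$ and $h\in\mathbb R^m$ are standard Gaussian, and all four are independent. We set $\omega(A)=\mathbb E\sup_{x\in A}\langle g,x\rangle$ and $\bar{\mathcal C}=\{x\in\mathcal C:\|x\|\le1\}$. Shannon entropy is denoted by $\mathsf H$, and logarithms are natural. The letter $C$ denotes absolute constants that may change between occurrences. Gaussian concentration for Lipschitz functions is used freely.

## 2. COMPARING SIGNS WITH GAUSSIANS

### 2.1. Biased signs

A sign with mean $r$ has entropy $\log2-\phi(r)/2$, where

$$\phi(r)=(1+r)\log(1+r)+(1-r)\log(1-r)=\sum_{j\ge1}\frac{r^{2j}}{j(2j-1)}.$$

**Lemma 2.1.** *Let $r\in[0,1]$, $\gamma\ge\sqrt{\phi(r)}$, $\mu\ge0$ and $\mu\gamma<1$. Then*

$$1-2\mu r+\mu^2\ge(1+\mu^2)(1-\mu\gamma)^2 .$$

*Proof.* We have $\gamma\ge r$, and the case $\gamma=0$ is trivial. Put $x=\mu\gamma$ and $y=1-x$. The left side equals $(y+\mu(\gamma-r))^2+\mu^2(1-r^2)$. Hence the difference of the two sides is at least

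$$\frac{y\mu}{\gamma}\Big[2\gamma(\gamma-r)-x\Big(y-\frac{1-r^2}{y}\Big)\Big].$$

Since $1/y\ge1+x$,

$$x\Big(y-\frac{1-r^2}{y}\Big)\le x\big(r^2-(2-r^2)x\big)\le\frac{r^4}{4(2-r^2)}=\sum_{j\ge2}\frac{r^{2j}}{2^{j+1}}.$$

As $j(2j-1)\le2^{j+1}$ for all $j\ge2$, the last sum is at most $\phi(r)-r^2\le\gamma^2-r^2\le2\gamma(\gamma-r)$. ∎

**Lemma 2.2.** *Let $\epsilon_1,\dots,\epsilon_k$ be signs adapted to a filtration $(\mathcal F_l)_{l\geq 0}$, and put $\gamma_l=\sqrt{2(\log2-\mathsf H(\epsilon_l\mid\mathcal F_{l-1}))}$. Let $Z\in L^2$ be $\mathcal F_0$-measurable with $\|Z\|_{L^2}\ge q>0$. For all real $\lambda_1,\dots,\lambda_k$,*

$$\Big\|Z+\sum_l\lambda_l\epsilon_l\Big\|_{L^2}\ge\Big(1-\frac1q\sum_l|\lambda_l|\gamma_l\Big)\Big(q^2+\sum_l\lambda_l^2\Big)^{1/2}.$$

*Proof.* Let $V_l$ be the left side, and let $a_l$ and $\nu_l$ be the two factors on the right, with all sums stopped at $l$. We may assume $a_k>0$. We prove $V_l\ge a_l\nu_l$ by induction, the case $l=0$ being the hypothesis.

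Put $r=\|\mathbb E[\epsilon_l\mid\mathcal F_{l-1}]\|_{L^2}$. Jensen's inequality, applied to each term of the series for $\phi$, gives $\gamma_l^2\ge\phi(r)$. By Cauchy–Schwarz,

$$V_l^2\ge V_{l-1}^2-2|\lambda_l|rV_{l-1}+\lambda_l^2 .$$

Let $V=a_{l-1}\nu_{l-1}$. Then $V_{l-1}\ge V\ge a_{l-1}q>|\lambda_l|\gamma_l\ge|\lambda_l|r$, so replacing $V_{l-1}$ by $V$ can only decrease the right side. Lemma 2.1 with $\mu=|\lambda_l|/V$ now yields

$$V_l^2\ge(V^2+\lambda_l^2)\Big(1-\frac{|\lambda_l|\gamma_l}{V}\Big)^2\ge a_{l-1}^2\nu_l^2\Big(1-\frac{|\lambda_l|\gamma_l}{a_{l-1}q}\Big)^2=a_l^2\nu_l^2 .\qquad∎$$

### 2.2. From scalar signs to selected columns

The next result is the core of the paper. If a family of column selections can produce a short combination, then a Gaussian vector is large on many essentially disjoint members of the family.

**Proposition 2.1.** *Fix $k\ge1$, a unit vector $(\lambda_0,\dots,\lambda_k)$ and $v\in\mathbb R$. For each $m$ in an infinite set, let $n$ be arbitrary, let $J_1,\dots,J_k\subset[n]$ be disjoint, and let $\mathcal S\subset J_1\times\dots\times J_k$ satisfy $\log|\mathcal S|=O(m)$. Put $z_s=\lambda_0h+\sum_{l=1}^k\lambda_lb_{s_l}$, and assume*

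$$\mathbb P\Big(\min_{s\in\mathcal S}\|z_s\|\le v\sqrt m\Big)\ge e^{-o(m)}. \tag{2.1}$$

*Then there are $\Gamma\ge0$, $R\subset[k]$ and a subsequence such that the following hold, with $q=(1-\sum_{l\in R}\lambda_l^2)^{1/2}$.*

*(a) For every $\theta>0$, we have $v+\theta\ge1-\Gamma/\max(q,\theta)$.*

*(b) For every fixed $\eta>0$, with probability at least $e^{-o(m)}$ over $g$, some probability measure $\mu$ on $\mathcal S$ satisfies*

$$\mathbb E_{s\sim\mu}\sum_{l=1}^k\lambda_lg_{s_l}\ge(\Gamma-\eta)\sqrt m,\qquad\Big\|\mathbb E_{s\sim\mu}\sum_{l\in R}\lambda_le_{s_l}\Big\|\le\eta .$$

*Proof.* **Regularization.** We first make the selection nearly uniform, in the spirit of [11]. On the event $E_0$ in (2.1), let $S$ be the first minimizer in a fixed ordering. For $I\subset[k]$, let $p_I$ be the mass function of $S_I=(S_l)_{l\in I}$ given $E_0$.

With conditional probability at least $1/2$, we have $p_I(S_I)\ge2^{-k-1}/|\mathcal S|$ for all $I$. Hence there are integers $n_I=O(m)$ such that

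$$E=E_0\cap\{\lfloor-\log p_I(S_I)\rfloor=n_I\text{ for all }I\}$$

satisfies $\mathbb P(E\mid E_0)\ge m^{-O(1)}$. Let $\mathbb Q=\mathbb P(\cdot\mid E)$. Under $\mathbb Q$, the variable $S_I$ takes at most $e^{n_I+1}$ values, each with probability at most $m^{O(1)}e^{-n_I}$. Its entropy is therefore $n_I+O(\log m)$.

Pass to a subsequence along which $n_I/m\to H(I)$ for every $I$. As a limit of normalized entropies, $H$ is monotone and submodular, with $H(\emptyset)=0$. Moreover,

$$\max_s\mathbb Q(S_I=s)\le e^{-mH(I)+o(m)}. \tag{2.2}$$

**Allocating the entropy.** Sum over the possible values of $S_I$. This shows that the $\mathbb Q$-law of $(h,(b_{S_l})_{l\in I})$ has density at most $e^{n_I+1}/\mathbb P(E)$ with respect to the law of a Gaussian column and $|I|$ independent sign columns.

Let $(\hat h,\epsilon_1,\dots,\epsilon_k)$ be a uniformly chosen row of $[h,b_{S_1},\dots,b_{S_k}]$ under $\mathbb Q$. Relative entropy is convex, and it is superadditive when the reference measure is a product. Thus

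$$\mathrm{KL}\big(\mathrm{law}(\hat h,\epsilon_I)\,\big\|\,\mathcal N(0,1)\otimes\mathrm{uniform}\big)\le H(I)+o(1). \tag{2.3}$$

The function $D_m(I)=|I|\log2-\mathsf H(\epsilon_I\mid\hat h)$ is nonnegative, supermodular, and at most the left side of (2.3). Along a further subsequence it converges to a function $D\le H$.

Frank's sandwich theorem [12] states that if a supermodular function lies below a submodular one, and both vanish at $\emptyset$, then an additive function lies between them. So there are numbers $\alpha_l$, necessarily nonnegative, with

$$D(I)\le\sum_{l\in I}\alpha_l\le H(I)\qquad\text{for all }I\subset[k]. \tag{2.4}$$

Define $\Gamma=\sum_{l=1}^k|\lambda_l|\sqrt{2\alpha_l}$, $R=\{l:H(\{l\})>0\}$ and $N=[k]\setminus R$. Then $H(N)=0$, and $\alpha_l=0$ for $l\in N$.

**Proof of (a).** Let $q'=\max(q,\theta)$ and $Z=\lambda_0\hat h+\sum_{l\in N}\lambda_l\epsilon_l+\theta\epsilon'$, where $\epsilon'$ is an independent uniform sign. By (2.3) and Pinsker's inequality, the law of $(\hat h,\epsilon_N)$ converges in total variation to the product law. Hence $\liminf\mathbb EZ^2\ge q^2+\theta^2$. Also $\mathbb EZ^2\ge\theta^2$ always, so $\|Z\|_{L^2}\ge q'$ for large $m$.

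Relabel $R$ as $1,\dots,|R|$. Put the indices with $\alpha_l=0$ first, and the rest in nonincreasing order of $|\lambda_l|/\sqrt{\alpha_l}$. Let

$$d_l=D(N\cup[l])-D(N\cup[l-1])=\lim_m\big(\log2-\mathsf H(\epsilon_l\mid\hat h,\epsilon_N,\epsilon_1,\dots,\epsilon_{l-1})\big)\ge0 .$$

By (2.4), $\sum_{i\le l}d_i\le\sum_{i\le l}\alpha_i$ for every $l\in R$. Thus $d_l=0$ whenever $\alpha_l=0$. Over the remaining indices, the AM–GM inequality and summation by parts give

$$\sum|\lambda_l|\sqrt{d_l}\le\sum\frac{|\lambda_l|}{\sqrt{\alpha_l}}\cdot\frac{d_l+\alpha_l}2\le\sum|\lambda_l|\sqrt{\alpha_l}.$$

Apply Lemma 2.2 with $\mathcal F_0$ generated by $(\hat h,\epsilon_N,\epsilon')$, revealing one further sign at each step. Since $q'^2+\sum_R\lambda_l^2\ge1$, we obtain

$$\Big\|Z+\sum_{l\in R}\lambda_l\epsilon_l\Big\|_{L^2}\ge1-\Gamma/q'-o(1).$$

The left side is at most $v+\theta$, because $\|z_S\|\le v\sqrt m$ on $E$.

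**Proof of (b).** We use a second moment argument of the kind applied to spread measures in [13]. Choose $\delta\in(0,1)$ with $\delta\Gamma\le\eta$. Set $t_l=(1-\delta)\sqrt{2\alpha_lm}$ and $\pi_l=\mathbb P(g_1\ge t_l)$, so that $\pi_l\ge e^{-(1-\delta)\alpha_lm-o(m)}$. With the convention $\operatorname{sgn}0=1$, define

$$W(s)=\prod_{l=1}^k\frac{\mathbf 1\{\operatorname{sgn}(\lambda_l)g_{s_l}\ge t_l\}}{\pi_l},\qquad Y=\sum_s\mathbb Q(S=s)W(s).$$

Then $\mathbb EY=1$. If $s$ and $s'$ agree exactly on $I$, the disjointness of the $J_l$ gives $\mathbb EW(s)W(s')=\prod_{l\in I}\pi_l^{-1}$. By (2.2) and (2.4), such pairs contribute at most $e^{-\delta mH(I)+o(m)}$ to $\mathbb EY^2$.

It follows that $\mathbb EY^2\le e^{o(m)}$. It also follows that the part $Y'$ of $Y^2$ coming from pairs that agree somewhere on $R$ has exponentially small mean. By the Paley–Zygmund and Markov inequalities, with probability at least $e^{-o(m)}$ we have both $Y\ge1/2$ and $Y'\le\eta^2/4$.

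On this event take $\mu(s)=\mathbb Q(S=s)W(s)/Y$. The first inequality of (b) holds at every point of the support of $\mu$. The squared norm in the second equals

$$\sum_{l\in R}\lambda_l^2\,(\mu\otimes\mu)(s_l=s_l')\le Y'/Y^2\le\eta^2.\qquad∎$$

### 2.3. Combinations with small coefficients

Two more routine tools handle small coordinates. The first says that the factor $\sqrt{\pi/2}$ of [4] disappears for flat sums.

**Lemma 2.3.** *For $\eta>0$ there is $K_\eta$ such that $\mathbb Ef(B^Tu)\le\mathbb Ef(\varrho g)$ for every convex $f:\mathbb R^n\to\mathbb R$, every $u\in\mathbb R^m$ and every $\varrho\ge(1+\eta)\|u\|+K_\eta\|u\|_\infty$.*

*Proof.* Assume $\|u\|=1$. Convex domination tensorizes over independent coordinates. By symmetry it therefore suffices to show $\mathbb E(X-t)_+\le\mathbb E(\varrho g_1-t)_+$ for $t\ge0$, where $X=\langle u,b_1\rangle$.

For $t\ge t_0(\eta)$, integrate the bound $\mathbb P(X>s)\le e^{-s^2/2}\le\mathbb P((1+\eta)g_1>s)$ over $s\ge t$. On $[0,t_0]$, the difference $\mathbb E((1+\eta)g_1-t)_+-\mathbb E(g_1-t)_+$ is bounded below by a positive constant. The central limit theorem in Wasserstein distance gives $|\mathbb E(X-t)_+-\mathbb E(g_1-t)_+|\le C\|u\|_\infty$. This settles the case where $\|u\|_\infty$ is below a threshold depending on $\eta$.

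Otherwise a large $K_\eta$ ensures $\varrho\ge\sqrt{\pi/2}$. We then use Jensen's inequality and the coupling $B=\sqrt{\pi/2}\;\mathbb E[G\mid\operatorname{sgn}G]$ of [4]. ∎

Next, let $\mathcal A$ be a finite index set, let $U\subset\mathbb R^m$ be a finite set of unit vectors, let $\|y_A\|\le1$ for $A\in\mathcal A$, and let $\psi$ be any real function on $\mathcal A\times U$. Put

$$F(M)=\min_A\max_u\,[\langle u,My_A\rangle+\psi(A,u)],$$
$$F^*=\min_A\max_u\,[\|y_A\|\langle h,u\rangle-\langle g,y_A\rangle+\psi(A,u)].$$

Gordon's min-max theorem [2, 14] states that $\mathbb P(F(G)<t)\le2\,\mathbb P(F^*\le t)$ for all $t$. We transfer it to signs by smoothing and interpolation, following the approach of [9, 15].

**Lemma 2.4.** *Given $\eta\in(0,1)$ and $\Lambda\ge1$, there is $\kappa>0$ with the following property. Suppose that $m\ge4/\eta^2$, $|\mathcal A||U|\le e^{\Lambda m}$, and $\|u\|_\infty\|y_A\|_\infty\le\kappa/\sqrt m$ for all $A,u$. Then, for all $t$,*

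$$\mathbb P(F(B)\le t-5\eta\sqrt m)\le4\,\mathbb P(F^*\le t)+e^{-\eta^2m/2}.$$

*Proof.* Put $\theta=\eta\sqrt m$, $\beta=\Lambda\sqrt m/\eta$, and

$$Z_A=\sum_ue^{\beta(\langle u,My_A\rangle+\psi(A,u))},\qquad F_\beta=-\frac1\beta\log\sum_AZ_A^{-1},\qquad\Phi=e^{-\theta F_\beta}.$$

Then $|F-F_\beta|\le\theta$. Let $\pi(A,u)$ be the probability measure proportional to $Z_A^{-2}e^{\beta(\langle u,My_A\rangle+\psi(A,u))}$, and write $\pi[\cdot]$ for its expectation.

Fix $(i,j)$, and let $\partial=\partial/\partial M_{ij}$ and $v=u_i(y_A)_j$. Direct differentiation gives $\partial F_\beta=\pi[v]$ and

$$\partial\log\pi(u\mid A)=\beta(v-\pi[v\mid A]),\qquad\partial\log\pi(A,u)=\beta(v-2\pi[v\mid A]+\pi[v]).$$

Iterating and using Hölder's inequality, we get $|\partial^pF_\beta|\le C\beta^{p-1}\pi[|v|^3]^{p/3}$ for $p=1,2,3$. Since $\theta\le\beta$,

$$|\partial^3\Phi|\le C\theta\beta^2\,\Phi\,\pi[|v|^3].$$

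If $\kappa\le\eta/\Lambda$, then $\beta|v|\le1$. So the right side changes by at most an absolute factor when $M_{ij}$ moves by at most $2$.

Differentiate $\mathbb E\Phi(M_s)$ along $M_s=\sqrt s\,B+\sqrt{1-s}\,G$. Gaussian integration by parts shows that $G_{ij}$ contributes $-\frac12\mathbb E\,\partial^2\Phi$. The entry $B_{ij}$ contributes $\frac12\mathbb E\,\partial^2\Phi$, evaluated with $B_{ij}$ replaced by a uniform variable on $[-1,1]$. Their sum is at most $C\theta\beta^2\,\mathbb E\big[\Phi\,\pi[|v|^3]\big]$ in absolute value. As $\sum_{i,j}|u_i(y_A)_j|^3\le\kappa/\sqrt m$,

$$\Big|\frac d{ds}\log\mathbb E\Phi(M_s)\Big|\le C\theta\beta^2\kappa/\sqrt m\le\theta^2$$

for $\kappa=\eta^3/(C\Lambda^2)$. The function $F$ is 1-Lipschitz in the Frobenius norm, so

$$\mathbb Ee^{-\theta F(B)}\le e^{3\theta^2}\,\mathbb Ee^{-\theta F(G)}\le\exp\big(\tfrac72\theta^2-\theta\,\mathbb EF(G)\big).$$

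We may assume $\mathbb P(F^*\le t)<1/4$. Then $\mathbb P(F(G)\ge t)>1/2$. Since $\operatorname{Var}F(G)\le1$, this gives $\mathbb EF(G)\ge t-2\ge t-\theta$. Markov's inequality finishes the proof. ∎

## 3. ON THE RESTRICTED SINGULAR VALUE OF THE BERNOULLI ENSEMBLE

We need one consequence of Talagrand's majorizing measure theorem [16]. That theorem provides partitions $\mathcal A_r$ of a bounded set $T$, with $|\mathcal A_r|\le2^{2^r}$, such that $\sum_{r\geq 0}2^{r/2}\operatorname{diam}A_r(x)\le C\omega(T)$ for all $x\in T$. Here $A_r(x)$ is the cell of $\mathcal A_r$ containing $x$.

**Lemma 3.1.** *For $\eta\in(0,1)$ there is $\Lambda\geq 1$ with the following property. If $T$ is a compact set of unit vectors and $d\ge\max(1,\omega(T)^2)$, then $T$ is the union of a finite family $\mathcal A$ of compact cells, with weights $\ell_A\in[d,\Lambda d]$, such that*

$$\sum_Ae^{-\ell_A}\le1,\qquad\operatorname{diam}A\le\rho_A:=\eta\sqrt{d/\ell_A}.$$

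*In particular, $|\mathcal A|\le e^{\Lambda d}$ and $\eta/\sqrt\Lambda\le\rho_A\le\eta$.*

*Proof.* Consider the first $\lceil2C/\eta\rceil$ levels $r$ with $2^r\ge d$. Every $x\in T$ satisfies $2^{r/2}\operatorname{diam}A_r(x)\le\eta\sqrt d/2$ at one of them. Keep the closures of these cells, and give those of level $r$ the weight $2^{r+1}$. Finally, $\sum_{r\ge0}(2/e^2)^{2^r}<1$. ∎

Call $x_A$ a *center* of $A$ if it lies within $2\rho_A$ of every point of $A$. Since $\rho_A^2(\ell_A+s)\le\eta^2(d+s)$, concentration and a union bound show that, with probability at least $1-e^{-s}$,

$$\max_{x\in A}\langle g,x-x_A\rangle\ge\omega(A)-2\eta\sqrt{2(d+s)}\qquad\text{for all }A\in\mathcal A. \tag{3.1}$$

We now state the main result.

**Theorem 3.1** (Gordon's bound for Bernoulli matrices). *For every $\eta>0$ there is $C_\eta$ such that, for all $m,n$, all nonzero closed convex cones $\mathcal C\subset\mathbb R^n$ and all $t\ge0$,*

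$$\mathbb P\Big(\sigma_{\mathcal C}(B)\ge\sqrt m-(1+\eta)\,\omega(\bar{\mathcal C})-C_\eta(1+t)\Big)\ge1-e^{-t^2/2}.$$

*Thus, for any $\varepsilon\in[0,1)$, we have $\sigma_{\mathcal C}^2(B)\ge\varepsilon m$ with this probability as soon as*

$$\sqrt m\ge\frac{(1+\eta)\,\omega(\bar{\mathcal C})+C_\eta(1+t)}{1-\sqrt\varepsilon}.$$

The proof treats bounded and large oversampling separately.

### 3.1. Bounded oversampling

**Proposition 3.1.** *For $0<\eta\le21^{-2}$ there are $c>0$ and $m_0$, depending only on $\eta$, such that for $m\ge m_0$ and every nonzero closed convex cone $\mathcal C$ in any dimension,*

$$\mathbb P\big(\sigma_{\mathcal C}(B)<\sqrt m-\omega(\bar{\mathcal C})-C\sqrt{\eta m}\big)\le e^{-cm}.$$

*Proof.* We may assume $w:=\omega(\bar{\mathcal C})/\sqrt m\le1$. Apply Lemma 3.1 to the unit vectors of $\mathcal C$, with $d=m$. Let $\kappa$ be given by Lemma 2.4 for the parameters $\eta$ and $\Lambda+\log(3/\eta)$.

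**Step 1: separating the large coordinates.** We split the cells into $O_\eta(m)$ classes. Each class has a unit vector $(\lambda_0,\dots,\lambda_k)$, drawn from a finite list that depends only on $\eta$, and a partition $[n]=J_0\cup\dots\cup J_k$. Each cell in the class has a center

$$x_A=y_A+\sum_{l=1}^k\lambda_le_{s_l(A)},\qquad s_l(A)\in J_l,\quad\operatorname{supp}y_A\subset J_0,\quad\|y_A\|=\lambda_0,$$

which satisfies

$$K\|y_A\|_\infty\le\kappa,\qquad\text{where }K=\eta^{-2}\Big(1+\sum_{l=1}^k|\lambda_l|\Big). \tag{3.2}$$

To construct the classes, put $\zeta=\eta^2\kappa/4$. Choose $k_0\ge\zeta^{-2}$ and $k_1$ with $\sum_{k=k_0}^{k_1}1/k\ge4/\zeta$. By appending zero coordinates, we may assume $n>k_1$.

Pick a point $x$ in each cell, and let $a_k$ be the mean of its $k$ largest absolute coordinates. Hardy's inequality gives $\sum_ka_k^2\le4$, so $ka_k^2\le\zeta$ for some $k\in[k_0,k_1]$. The other coordinates are bounded by $\min(a_k,k^{-1/2})$, and

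$$(1+ka_k)\min(a_k,k^{-1/2})\le2\zeta. \tag{3.3}$$

Now use color coding [17]. Independently give each index one of the colors $1,\dots,k$, with probability $p$ each, and color $0$ otherwise. With probability at least $p^k/2$, both of the following happen:

- For each $l\le k$, the $l$-th largest coordinate of $x$ receives color $l$.
- The other coordinates of nonzero color have total squared mass at most $2kp$.

There are at most $e^{\Lambda m}$ cells, so $O_{\eta,p}(m)$ colorings serve all of them.

Given such a coloring, delete the other coordinates of nonzero color. Round the $k$ large coordinates toward zero to multiples of $p$. Shrink the color-$0$ part so that its norm is rounded in the same way, and then normalize the whole vector. For small $p=p(\eta)$, this moves $x$ by at most $\eta/\sqrt\Lambda$, and the normalizing factor is at most $\sqrt2$. The result is a center, and (3.3) implies (3.2). Group the cells by their coloring and their vector $\lambda$.

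By a union bound, it suffices to treat one class. From now on $A$ ranges over that class.

**Step 2: passing to the centers.** Let $U$ be an $\eta$-net inside $\{u\in\mathbb R^m:\|u\|=1,\ \|u\|_\infty\le K/\sqrt m\}$, with $|U|\le(3/\eta)^m$. Put $f_A(z)=\max_{x\in A}\langle z,x_A-x\rangle$. For large $m$, Lemma 2.3 and Gaussian concentration give

$$\mathbb Ee^{\theta f_A(B^Tu)}\le\mathbb Ee^{\theta(1+2\eta)f_A(g)}\le\exp\big((1+2\eta)\theta\,\omega(A)+C\theta^2\rho_A^2\big)$$

for all $u\in U$ and $\theta\ge0$. Allow the pair $(A,u)$ a failure probability of $e^{-\ell_A-m}/|U|$. With probability at least $1-e^{-m}$, we then have $f_A(B^Tu)\le\omega(A)+C\sqrt{\eta m}$ for all pairs. On that event,

$$\min_A\min_{x\in A}\|Bx\|\ge\min_A\max_{u\in U}\,[\langle u,Bx_A\rangle-\omega(A)]-C\sqrt{\eta m}. \tag{3.4}$$

**Step 3: removing the small coordinates.** Condition on the columns outside $J_0$. By (3.2), Lemma 2.4 applies to the min-max in (3.4), with $\psi(A,u)=\langle u,\sum_{l\geq1}\lambda_lb_{s_l(A)}\rangle-\omega(A)$. With $z_s$ as in Proposition 2.1, the auxiliary variable is

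$$F^*=\min_A\Big[\max_{u\in U}\langle u,z_{s(A)}\rangle-c_A\sqrt m\Big],\qquad c_A=\frac{\langle g,y_A\rangle+\omega(A)}{\sqrt m}.$$

Let $h'$ be $h$ with its entries clipped at $\pm1/\eta$. Since $|h_i-h_i'|\le\eta h_i^2$, concentration gives $\|h-h'\|\le3\eta\sqrt m$ with probability at least $1-e^{-\eta^2m/2}$.

Let $z_s'$ be $z_s$ with $h'$ in place of $h$. Then $\|z_s'\|_\infty\le\eta K$. So either $\|z_s'\|<\eta\sqrt m$, or $z_s'/\|z_s'\|$ lies within $\eta$ of $U$. In both cases, on the event above,

$$\max_{u\in U}\langle u,z_s\rangle\ge\min(\|z_s\|,\sqrt m)-8\eta\sqrt m .$$

It therefore remains to prove that the event

$$\mathcal E=\Big\{\exists A:\ \min\big(\|z_{s(A)}\|/\sqrt m,\,1\big)\le1-w+c_A-21\sqrt\eta\Big\}$$

has probability at most $e^{-cm}$ for large $m$, uniformly over cones and classes.

**Step 4: using convexity.** Suppose this is false. Then there is a sequence of instances with $m\to\infty$ and $\mathbb P(\mathcal E)\ge e^{-o(m)}$. We may assume that $k$ and $\lambda$ are fixed along it, and that $w\to w_0$.

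Write $g=g^0+g^1$, where $g^0$ is the part supported on $J_0$. Let $\mathcal G$ be the event that

$$\sup_{x\in\bar{\mathcal C}}\langle\tilde g,x\rangle\le(w+\eta)\sqrt m\qquad\text{for both }\tilde g\in\{g,g^1\}, \tag{3.5}$$

and that, for every $A$,

$$\max_{x\in A}\langle g,x-x_A\rangle\ge\omega(A)-4\eta\sqrt m,\qquad\max_{x\in A}\langle g^1,x-x_A\rangle\ge-4\eta\sqrt m. \tag{3.6}$$

By Jensen's inequality, the supremum for $g^1$ in (3.5) has mean at most $w\sqrt m$. The second maximum in (3.6) has nonnegative mean. So concentration and the argument for (3.1) give $\mathbb P(\mathcal G^c)\le4e^{-\eta^2m/2}$. By Markov's inequality, we can fix $g^0$ so that

$$\mathbb P(\mathcal G^c\mid g^0)\le e^{-\eta^2m/4},\qquad\mathbb P(\mathcal E\mid g^0)\ge e^{-o(m)}.$$

The numbers $c_A$ are now deterministic.

For a cell $A$ witnessing $\mathcal E$, let $a$ be the largest element of $\eta\mathbb Z\cap[0,3]$ not exceeding $\max(c_A,0)$. The inequality defining $\mathcal E$ remains true with $a+\eta$ in place of $c_A$. Indeed, either $c_A\le a+\eta$, or $a\ge2$ and the new right side is at least $1$. Along a subsequence, a single value of $a$ accounts for probability $e^{-o(m)}$.

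Call $A$ *admissible* if $a=0$ or $c_A\ge a$, and set

$$\mathcal S=\{s(A):A\text{ admissible}\},\qquad v=1-w_0+a+3\eta-21\sqrt\eta .$$

With probability at least $e^{-o(m)}$, some $s\in\mathcal S$ has $\min(\|z_s\|/\sqrt m,1)\le v-\eta$. If $v-\eta<1$, this gives (2.1). Otherwise (2.1) follows from the law of large numbers for a single $s$. Let $\Gamma$, $R$ and $q$ be given by Proposition 2.1.

The event in part (b) of that proposition depends only on $g^1$ and has probability at least $e^{-o(m)}$. It therefore meets $\mathcal G$. Fix $g^1$ in the intersection, together with its measure $\mu$. Take $\tilde g=g$ if $a>0$, and $\tilde g=g^1$ if $a=0$.

For each $s\in\mathcal S$, choose an admissible cell with $s(A)=s$, and let $x(s)$ maximize $\langle\tilde g,\cdot\rangle$ on that cell. Because $\mathcal C$ is convex,

$$\bar x=\mathbb E_{s\sim\mu}\,x(s)\in\mathcal C .$$

By (3.6) and (b), $\langle\tilde g,\bar x\rangle\ge(a+\Gamma-5\eta)\sqrt m$. Each $x(s)$ is within $2\eta$ of its center, and the center has norm $q$ once its terms indexed by $R$ are removed. So (b) also gives $\|\bar x\|\le q+3\eta$. For large $m$, (3.5) now yields

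$$a+\Gamma\le(q+3\eta)(w_0+2\eta)+5\eta\le qw_0+16\eta .$$

Hence $\Gamma/\max(q,\sqrt\eta)\le w_0-a+16\sqrt\eta$. Part (a), with $\theta=\sqrt\eta$, then gives $v\ge1-w_0+a-17\sqrt\eta$. This contradicts the definition of $v$. ∎

### 3.2. Large oversampling

When $m\gg\omega^2$, an error of order $\sqrt{\eta m}$ is too large. A different argument works in this range, and it does not use convexity.

**Proposition 3.2.** *For $\eta\in(0,1)$ there is $L\geq1$ with the following property. If $T$ is a compact set of unit vectors, $d\ge\max(\omega(T)^2,L)$ and $m\ge Ld$, then*

$$\mathbb P\Big(\min_{x\in T}\|Bx\|<\sqrt m-(1+C\eta)\sqrt d\Big)\le e^{-\eta^2d}.$$

We use two known estimates. The first is the matrix deviation inequality [6, Theorem 1.4], which gives, for bounded $D\subset\mathbb R^n$,

$$\Big\|\sup_{y\in D}\big|\|By\|-\sqrt m\|y\|\big|\Big\|_{L^2}\le C\Big(\omega(D)+\sup_{y\in D}\|y\|\Big). \tag{3.7}$$

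The second is Talagrand's inequality for Rademacher chaos, in the form given in [18]. Let $\epsilon$ be a uniform sign vector, and let $Z=\sup_M\epsilon^TM\epsilon$ over a compact family of symmetric matrices with zero diagonal. Then, with probability at least $1-e^{-s}$,

$$Z\le\mathbb EZ+C\big(s\,\mathbb E\sup\nolimits_M\|M\epsilon\|^2\big)^{1/2}+Cs\sup\nolimits_M\|M\|_{\rm op}. \tag{3.8}$$

*Proof of Proposition 3.2.* Take the cells of Lemma 3.1, with centers $x_A\in A$. Throughout, $L$ is large in terms of $\eta$ and $\Lambda$. Define

$$Q(x)=\frac{m\|x\|^2-\|Bx\|^2}{2\sqrt m},\qquad Z_A=\max_{x\in A}Q(x)-Q(x_A).$$

**Step 1: concentration.** Suppose $D\subset T$ lies within distance $\rho\ge\sqrt{d/m}$ of a point $x'$ of the unit ball. Then $Q(x)-Q(x')$ is a chaos in the entries of $B$. Its matrix $M$ is $I_m\otimes(x'x'^T-xx^T)/(2\sqrt m)$ with the diagonal deleted. For $x\in D$,

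$$\|M\|_{\rm op}\le\frac{C\rho}{\sqrt m},\qquad\|M\epsilon\|\le\frac{\|B(x-x')\|+\rho\|Bx'\|+2\rho\sqrt m}{2\sqrt m}.$$

By (3.7) and (3.8), the variable $Z=\max_DQ-Q(x')$ satisfies

$$\mathbb P\big(Z>\mathbb EZ+C\rho(\sqrt s+s/\sqrt m)\big)\le e^{-s}. \tag{3.9}$$

Apply this to each cell with $\rho=\rho_A$ and $s=\ell_A+s'$, noting that $\ell_A\le m$. Summing over the cells and integrating in $s'$ gives

$$\mathbb E\max_A(Z_A-\mathbb EZ_A)\le C\eta\sqrt d. \tag{3.10}$$

**Step 2: one cell.** We claim that

$$\mathbb EZ_A\le\omega(A)+C\eta\sqrt d. \tag{3.11}$$

For $y\in A-x_A$,

$$Q(x_A+y)-Q(x_A)=Q(y)-m^{-1/2}\langle B^TBx_A-mx_A,\,y\rangle .$$

Since $Q(y)\le\|y\|(\sqrt m\|y\|-\|By\|)$, the first term contributes at most $C\eta\sqrt d$ by (3.7).

We decouple the second term with a coupling in the style of Marton [19]. Let $a$ be a row of $B$, and let $\xi=\langle a,x_A\rangle+\eta z$, where $z$ is an independent standard normal variable. By Jensen's inequality, the density of $a$ given $\xi$, relative to the uniform law, is at most $\exp((\xi^2+1)/(2\eta^2))$. Put $r_j=\mathbb E[a_j\mid\xi,a_1,\dots,a_{j-1}]$. The chain rule for relative entropy and the bound $r^2\le\phi(r)$ give

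$$\mathbb E\Big[\sum_jr_j^2\Bigm|\xi\Big]\le(\xi^2+1)/\eta^2 .$$

Form $a'$ by independently flipping each coordinate with $a_jr_j>0$, with probability $|r_j|/(1+|r_j|)$. Then $a_j'$ is unbiased given $\xi$ and the earlier coordinates of $a$ and $a'$. So $a'$ is uniform and independent of $\xi$.

The vector $\Delta=a-\mathbb E[a'\mid a,\xi]$ has $|\Delta_j|\le2|r_j|$. Hence $\mathbb E\|\xi\Delta\|^2\le C/\eta^2$. Also $\mathbb E[\xi\Delta]=\mathbb E[\xi a]=x_A$. Carry out this construction independently for each row, and collect the results in $B'$, $\boldsymbol\xi\in\mathbb R^m$ and vectors $\Delta^{(i)}$. Then

$$B^TBx_A-mx_A=\mathbb E\Big[B'^T\boldsymbol\xi+\sum_{i=1}^m(\xi_i\Delta^{(i)}-x_A)\Bigm|B\Big].$$

The sum has independent centered terms, so its expected norm is at most $C\sqrt m/\eta$. Apply Jensen's inequality, and then Lemma 2.3 conditionally on $\boldsymbol\xi$. The second term contributes at most

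$$m^{-1/2}\,\mathbb E\big[(1+\eta)\|\boldsymbol\xi\|+K_\eta\|\boldsymbol\xi\|_\infty\big]\,\omega(A)+C\rho_A/\eta .$$

Since $\mathbb E\|\boldsymbol\xi\|\le\sqrt{(1+\eta^2)m}$ and $\mathbb E\|\boldsymbol\xi\|_\infty\le C\sqrt{\log m}$, this proves (3.11).

**Step 3: the centers.** The vector $(Q(x_A))_A$ is a sum of $m$ independent centered vectors, whose coordinates have subexponential norm at most $C/\sqrt m$. We replace these, one at a time, by Gaussian vectors with the same covariance, inside the function

$$\Psi(X)=\frac1\beta\log\sum_Ae^{\beta(X_A+\omega(A))},\qquad\beta=\Lambda\sqrt d/\eta .$$

This function is within $\eta\sqrt d$ of $\max_A(X_A+\omega(A))$.

Let $Y$ be the summand being exchanged, or its replacement. Let $X$ be the sum of the others, and let $\pi=\nabla\Psi(X)$, a probability vector independent of $Y$. Applying Jensen's inequality to the normalizing sum gives, for $0\le t\le1$,

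$$\Big|\frac{d^3}{dt^3}\Psi(X+tY)\Big|\le8\beta^2\sum_{A,A'}\pi_A\pi_{A'}|Y_A|^3e^{\beta(|Y_A|+|Y_{A'}|)} .$$

As $\beta/\sqrt m$ is small, the right side has mean at most $C\beta^2m^{-3/2}$. The first two moments match, so the total replacement error is at most $C\beta^2/\sqrt m\le\eta\sqrt d$.

The resulting Gaussian process has the increments of $Q$, and for unit vectors

$$\mathbb E(Q(x)-Q(x'))^2\le\tfrac12\|xx^T-x'x'^T\|_F^2\le\|x-x'\|^2 .$$

The Sudakov–Fernique inequality remains valid when the same deterministic shifts are added to both processes [20]. Using it, and then (3.1), we get

$$\mathbb E\max_A[Q(x_A)+\omega(A)]\le\mathbb E\max_A[\langle g,x_A\rangle+\omega(A)]+2\eta\sqrt d\le\omega(T)+C\eta\sqrt d .$$

Together with (3.10) and (3.11), this gives $\mathbb E\max_TQ\le(1+C\eta)\sqrt d$.

Finally, apply (3.9) with $D=T$, $x'=0$, $\rho=1$ and $s=\eta^2d$. With probability at least $1-e^{-\eta^2d}$,

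$$\min_{x\in T}\|Bx\|^2\ge m-2(1+C\eta)\sqrt{md}.$$

The claim follows from $\sqrt{1-x}\ge1-x/2-x^2/2$ on $[0,1]$, once $L$ is large. ∎

### 3.3. Proof of Theorem 3.1

Assume $\eta\le1$. After rescaling its parameter, Proposition 3.2 gives $L$ and $c_1>0$ such that

$$\sigma_{\mathcal C}(B)\ge\sqrt m-(1+\eta)\sqrt d \tag{3.12}$$

fails with probability at most $e^{-c_1d}$, whenever $d\ge\max(\omega(\bar{\mathcal C})^2,L)$ and $m\ge Ld$.

Likewise, Proposition 3.1 gives $m_0$ and $c_2>0$ such that, for $m\ge m_0$, the bound $\sigma_{\mathcal C}(B)\ge\sqrt m-\omega(\bar{\mathcal C})-\eta\sqrt{m/L}$ fails with probability at most $e^{-c_2m}$.

Set

$$\sqrt d=\omega(\bar{\mathcal C})+K_0(1+t),\qquad K_0^2=\max(L,m_0,1/c_1,1/c_2).$$

If $m\le d$, then (3.12) is trivial. If $d<m<Ld$, it follows from the second bound. If $m\ge Ld$, it follows from the first. In every case the failure probability is at most $e^{-(1+t)^2}$. The theorem holds with $C_\eta=2K_0$. ∎

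## 4. FURTHER CONSEQUENCES

### 4.1. Application to noisy recovery

**Corollary 4.1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex, with nonzero tangent cone $\mathcal C$ at $x_0$, and take $M=B$ in (1.1). With probability at least $1-e^{-t^2/2}$, for every noise vector with $\|z\|\le\tau$, every solution satisfies*

$$\|\hat x-x_0\|\le\frac{2\tau}{\sqrt m-(1+\eta)\omega(\bar{\mathcal C})-C_\eta(1+t)},$$

*provided that the denominator is positive.*

*Proof.* We have $\hat x-x_0\in\mathcal C$ and $\|B(\hat x-x_0)\|\le2\tau$. Apply Theorem 3.1. ∎

To leading order, this is the Gaussian guarantee of [1] against adversarial noise, at every oversampling ratio above one.

### 4.2. Limits of the result

- **The constant $1$ is optimal.** Let $\mathcal C=\mathbb R^n$ with $n/m\to\alpha\in(0,1)$. Then $\omega(\bar{\mathcal C})\sim\sqrt n$, and the Bai–Yin theorem [21] gives $\sigma_{\mathcal C}(B)/\sqrt m\to1-\sqrt\alpha$. So the constant cannot be lowered at any level $\varepsilon\in(0,1)$.

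- **Convexity is needed.** Let $n=m2^m+1$, and let $\mathcal C$ be the union of the rays through $e_1-e_j$ for $j\ge2$. With probability at least $1-e^{-m}$, some other column equals $b_1$, and then $\sigma_{\mathcal C}(B)=0$. Yet $\omega(\bar{\mathcal C})\le(\sqrt{\log2}+o(1))\sqrt m$.

- **The entry law matters.** Take a finitely supported law with mean zero, variance one and entropy $H_0<1/2$, such as a sparse ternary law. Fix $H_0<H_1<1/2$, and let $n=\lceil e^{H_1m}\rceil$. With probability tending to one the first column is repeated, so the kernel meets the convex cone $\{x:\sum_{j\ge2}|x_j|\le x_1\}$ nontrivially. The width of this cone is at most $1+\sqrt{2\log(2n)}\sim\sqrt{2H_1m}$, so the analogue of Theorem 3.1 fails.

- **The comparison is one-sided.** On the convex cone $\{x:\sum_{j\ge2}|x_j|\le x_1/2\}$, every sign matrix has $\sigma_{\mathcal C}\ge\sqrt{m/5}$, by the triangle inequality. For fixed $m$ and $n\to\infty$, however, $\sigma_{\mathcal C}(G)=0$ with probability tending to one, because the convex hull of the other columns eventually contains any given ball. Hence no two-sided universality law holds uniformly in $n$.

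## 5. CONCLUDING REMARKS

On convex cones, the Bernoulli ensemble satisfies Gordon's lower bound with the Gaussian leading constant, whatever the ambient dimension. The proof does not give an explicit value of $C_\eta$, so the bound of [4] remains the one to use for numerical guarantees at small widths. That bound also covers nonconvex cones, where the constant $1$ is impossible. We do not know whether $\mathbb E\,\sigma_{\mathcal C}(B)\ge\sqrt m-\omega(\bar{\mathcal C})-C$ holds for all convex cones with an absolute constant $C$. It would also be interesting to characterize the entry laws for which Theorem 3.1 is true.
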